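# On the Number of Training Runs Needed to Choose a Data Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

Models are commonly trained on a weighted mixture of many data sources, with the weights chosen by fitting a "mixing law" to the validation losses of trial runs. Laws used in practice are fitted from few runs, while methods with guarantees search a grid that is exponential in the number of sources $K$. We determine how many noisy runs are needed when the model is trained by least squares. If the source covariances lie in a band of relative width $\kappa$ around that of a reference source, then predicting the loss of every mixture to accuracy $\varepsilon$, or finding an $\varepsilon$-optimal mixture, takes $K^{(1+o(1))\log(1/\varepsilon)/\gamma}$ runs for large $K$ and small $\varepsilon$. Here $\gamma=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\approx 2/\sqrt\kappa$. The upper and lower bounds match, including the leading constant of the exponent. Thus any fixed amount of covariate shift rules out a number of runs polynomial in $K$ and $1/\varepsilon$. We show that this remains true when every source is known exactly. The upper bound comes from a non-adaptive estimator that extrapolates from sparse mixtures, and its logarithmic exponent extends to regularized logistic regression.

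## 1 Introduction

Training sets are increasingly assembled from many sources, and the weight given to each one can strongly affect the resulting model. Because training is expensive, the weights are usually chosen indirectly. One trains on a small collection of mixtures, fits a formula to their validation losses, and minimizes the formula [1, 2, 3]. This procedure is only as reliable as the formula's predictions on mixtures that were never tried.

Consider a hospital that wants to predict patients' length of stay. It can pay a consortium to train a regression model on any weighted combination of $K$ other hospitals, and then score the model on its own patients. If all hospitals have the same covariate distribution, the fitted coefficients are linear in the weights and the score is a convex quadratic. Otherwise the hospitals interact. One may reveal how a laboratory value relates to the outcome, a second how that value relates to an imaging result, and a third how the imaging result relates to the measurements available locally. A group of sources can then be useful even though none of its subgroups is.

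This raises a basic question: *how many training runs does a mixing law need?* Searching a net of the simplex takes exponentially many in $K$ [4]. Maurey's sampling argument [5] reduces this to $K^{\mathrm{poly}(1/\varepsilon)}$ for strongly convex training. To our knowledge it has been open, even for least squares, whether $\mathrm{poly}(K,1/\varepsilon)$ runs suffice for an arbitrary target.

We answer this in the negative and identify the correct exponent. Section 2 states the problem. Section 3 shows that interactions among $n$ sources decay at the rate $e^{-\gamma n}$ and derives two lower bounds, one in which the target is known and one in which the sources are known. Section 4 gives an estimator that matches the first bound and extends it to logistic regression. Section 5 discusses earlier work. All proofs are in the appendix.

## 2 Problem Statement

There are $K+1$ sources, numbered $0,\dots,K$. Source $i$ has squared-error risk $\theta^\top H_i\theta-2b_i^\top\theta+\text{const}$ for $\theta\in\mathbb R^d$. This may be a population risk or a ridge-penalized empirical risk, and the dimension $d$ is unrestricted. Let $\Delta$ be the simplex of weights, with vertices $e_0,\dots,e_K$. Training on $w\in\Delta$ returns
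$$\theta(w)=H(w)^{-1}b(w),\qquad H(w)=\sum_i w_iH_i,\qquad b(w)=\sum_i w_ib_i .$$

Source $0$ is the *reference*, for example the pooled data. We choose coordinates in which $H_0=I$ and $b_0=0$, and assume
$$\alpha I\preceq H_i\preceq\beta I,\qquad \|b_i\|\le\alpha ,$$
for known constants $0<\alpha\le1\le\beta$ with $\alpha<\beta$. In particular $\|\theta(w)\|\le 1$. Covariate shift is measured by
$$\kappa=\frac\beta\alpha,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \gamma=\log\frac1\rho .$$
Logarithms are natural unless marked, and $(\sqrt\kappa-1)/2\le1/\gamma\le\sqrt\kappa/2$.

The target is any distribution of $(x,y)$ with $\mathbb E\,xx^\top\preceq I$ and $\mathbb E\,y^2\le1$. It need not be a mixture of the sources. These two bounds and the bound on $b_i$ only fix the units of the loss. The validation loss of a mixture is
$$F(w)=L(\theta(w)),\qquad L(\theta)=\mathbb E(\langle x,\theta\rangle-y)^2 .$$

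A *run* on $w$ returns $F(w)$ plus independent $N(0,\sigma^2)$ noise, where $\sigma>0$. A procedure has a fixed budget of runs, and may be randomized and adaptive. We consider two tasks.

- **Prediction.** Output $\hat F$ with $\sup_{w\in\Delta}|\hat F(w)-F(w)|\le\varepsilon$.
- **Selection.** Output $\hat w\in\Delta$ with $F(\hat w)\le\min_wF(w)+\varepsilon$.

A procedure *solves* a task if it succeeds with probability at least $2/3$ on every instance. Prediction to accuracy $\varepsilon/2$ gives selection to accuracy $\varepsilon$, so we prove upper bounds for prediction and lower bounds for selection. We count runs only, and not the computation needed to minimize $\hat F$.

## 3 Theoretical Properties

We first describe the structure of $F$. It is easiest to see along a path that starts at the reference and gradually blends in a mixture $w$.

Let $\psi:[0,1]\to[0,1]$ be a *schedule* with $\psi(0)=0$ and $\psi(1)=1$. We say that $F$ has an *$(r,B,\varepsilon)$-expansion along $\psi$* if, for all $w\in\Delta$ and $\zeta\in[0,1]$,
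$$F\big((1-\psi(\zeta))e_0+\psi(\zeta)w\big)=\sum_{k\ge0}G_k(w)\,\zeta^k, \tag{1}$$
where each $G_k$ is a polynomial in $w$ of degree at most $k$, and
$$\sum_{k\ge0}|G_k(w)|\le B,\qquad \sum_{k>r}|G_k(w)|\le\varepsilon/2 .$$

For $\varepsilon\in(0,1]$, let $u(\varepsilon)$ be the solution $u\ge4$ of $u^4e^{-u}=\varepsilon/17$. As $\varepsilon\to0$,
$$u(\varepsilon)=\log(1/\varepsilon)+4\log\log(1/\varepsilon)+O(1).$$

**Theorem 3.1.** *Every instance has an $(r,4,\varepsilon)$-expansion with $r=1+\lceil u(\varepsilon)/\gamma\rceil$ along the schedule*
$$\psi(\zeta)=\frac1{1+\lambda(\rho\zeta)},\qquad \lambda(z)=\frac{\beta-\alpha}4\Big(z+\frac1z\Big)-\frac{\alpha+\beta}2,\qquad \psi(0)=0 .$$

*Proof.* See Appendix A.1. ∎

**Remark.** Setting $\zeta=1$ shows that $F$ is within $\varepsilon/2$ of a polynomial of degree about $\frac12\sqrt\kappa\log(1/\varepsilon)$. This degree depends on neither $K$ nor $d$.

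Our second result shows that interactions of essentially this order do occur, and that a procedure must search for them nearly exhaustively.

**Theorem 3.2.** *Let $n\ge1$ be an integer and $\varepsilon\le\rho^n/60$. Put*
$$s=\lceil(n\sqrt\kappa+3\kappa)^2\rceil,\qquad M=\Big(\frac K{\kappa s}\Big)^n,$$
*and suppose $M\ge24/\varepsilon^2$. Then solving selection to accuracy $\varepsilon$ requires at least $\sigma^2M/9$ runs. This holds even if the target is known, every $H_i$ is diagonal, and $d=2^s$.*

*Proof.* See Appendix A.2. ∎

**Remark.** Fix any $\kappa>1$ and take $\varepsilon=1/K$. Then $n$ can be of order $\log K$, with $s$ of order $\log^2K$, so $K^{\Omega(\log K)}$ runs are needed. This remains true when $\sigma$ is polynomially small in $K$. The bound covers every parametric mixing law and every adaptive search strategy.

Some methods use more than the validation losses of trial runs. They may inspect the trained models, merge them, or study the source data. Our third result gives the procedure all of the source information for free.

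**Theorem 3.3.** *Let $1\le n\le K$ and*
$$\varepsilon\le\frac1{2(n+1)}\exp\Big(-\frac{\pi(n+1)}{\sqrt{\kappa-1}}\Big),$$
*and suppose $\binom Kn\ge24/\varepsilon^2$. Consider a procedure that knows every $(H_i,b_i)$ and may evaluate $L$, with noise $N(0,\sigma^2)$, at any $\theta$ in the unit ball. To solve selection to accuracy $\varepsilon$, it needs at least $\sigma^2\binom Kn/9$ evaluations.*

*Proof.* See Appendix A.3. ∎

**Remark.** As $\varepsilon\to0$, the exponent here is asymptotically $\frac1\pi\sqrt{\kappa-1}\,\log(1/\varepsilon)$. For large $\kappa$, full knowledge of the sources therefore leaves at least a fraction $2/\pi-o(1)$ of the exponent in place. The bound is also informative at moderate $K$, although the instance has very high dimension. With $K=100$, $\kappa=100$, $\varepsilon=0.003$ and $\sigma=0.01$, taking $n=8$ gives more than two million evaluations.

## 4 Scalable Estimators

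Theorem 3.1 suggests fitting a polynomial of degree $r$ to trial runs. The difficulty is that $F$ is only approximately a polynomial, and fitting amplifies the approximation error. The general guarantee for a misspecified linear model loses a factor equal to the square root of the number of features [6], which here is of order $K^{r/2}$. The extrapolation formula we use below has an amplification factor that is independent of $K$, but it grows exponentially in $r$ and overwhelms the decay $\rho^r$ when $\kappa$ is large.

We avoid this by never extrapolating $F$ itself. At each design point we first recover the truncation
$$Q(w)=\sum_{k\le r}G_k(w),$$
using runs on blends of that point with the reference. Since $Q$ is exactly a polynomial, extrapolating it amplifies only the recovery error, which we control. The difference $F-Q$ enters just once, at the end.

### 4.1 Extrapolation from Sparse Mixtures

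For a multiset $I=\{i_1,\dots,i_j\}$ of sources, write $w_I=(e_{i_1}+\dots+e_{i_j})/j$.

> **Algorithm 1: Blend, truncate, extrapolate**
>
> **Input:** a schedule $\psi$ and integers $r$, $m$, $n_{\rm rep}$.
>
> 1. Set $\zeta_l=l/(5m)$ for $l=0,\dots,m$.
> 2. For every multiset $I$ of sources with $1\le|I|\le r$:
>    - For each $l$, let $\bar y_l$ be the average of $n_{\rm rep}$ runs on $(1-\psi(\zeta_l))e_0+\psi(\zeta_l)w_I$.
>    - Find the polynomial of degree at most $m$ through the points $(\zeta_l,\bar y_l)$.
>    - Let $\hat Q_I$ be the sum of its coefficients of degree at most $r$.
> 3. Return
> $$\hat F(w)=\sum_{j=1}^r c_j\sum_{i_1,\dots,i_j}w_{i_1}\cdots w_{i_j}\,\hat Q_{\{i_1,\dots,i_j\}},\qquad c_j=\frac{(-1)^{r-j}j^r}{j!\,(r-j)!}.$$

All runs are chosen in advance, and each uses at most $r$ sources besides the reference.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds. Suppose $F$ has an $(r,B,\varepsilon)$-expansion along $\psi$, with $r,B\ge1$ and $\varepsilon\le1$. For suitable $m$ and $n_{\rm rep}$, Algorithm 1 achieves $\sup_w|\hat F(w)-F(w)|\le\varepsilon$ with probability at least $1-\delta$, using at most*
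$$\binom{K+r+1}{r}\Big(\frac{2^rB}{\varepsilon}\Big)^{C}\Big(1+\sigma^2\log\frac{2K}\delta\Big)$$
*runs.*

*Proof.* See Appendix A.4. ∎

Theorems 3.1, 3.2 and 4.1 together give our main result.

**Corollary 4.2.** *Fix $\alpha$, $\beta$ and $\sigma$. Let $N(K,\varepsilon)$ be the least number of runs that solves prediction, or the least number that solves selection. For $\varepsilon\le1/120$,*
$$\Big\lfloor\frac{\log(1/(120\varepsilon))}{\gamma}\Big\rfloor\le\liminf_{K\to\infty}\frac{\log N(K,\varepsilon)}{\log K}\le\limsup_{K\to\infty}\frac{\log N(K,\varepsilon)}{\log K}\le1+\Big\lceil\frac{u(\varepsilon/2)}\gamma\Big\rceil .$$
*As $\varepsilon\to0$, both outer expressions equal $\gamma^{-1}\log(1/\varepsilon)+O(\log\log(1/\varepsilon))$.*

**Remark.** To leading order in the exponent, finding one good mixture costs as much as predicting all of them, and adaptivity does not help.

### 4.2 Logistic Regression

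Theorem 4.1 uses least squares only through the expansion (1). Now let the sources and the target be arbitrary distributions on $\{\|x\|\le1\}\times\{\pm1\}$. For $\ell(a)=\log(1+e^{-a})$ and $\mu\in(0,1]$, define
$$\theta(w)=\arg\min_\theta\sum_iw_i\,\mathbb E_i\,\ell(y\langle x,\theta\rangle)+\frac\mu2\|\theta\|^2,\qquad F(w)=\mathbb E_{\rm target}\,\ell(y\langle x,\theta(w)\rangle).$$

**Theorem 4.3.** *There are an explicit schedule $\psi$ and constants $B_\mu$, $C_\mu$, all depending only on $\mu$, such that $F$ has a $(\lceil C_\mu\log(2/\varepsilon)\rceil,B_\mu,\varepsilon)$-expansion for every $\varepsilon\le1$. Consequently $(1+\sigma^2)(K+1)^{O_\mu(\log(2/\varepsilon))}$ runs solve both tasks.*

*Proof.* See Appendix A.5. ∎

## 5 Previous Work

Work on choosing mixtures has followed two lines. The first is empirical and fits regression models to trial runs [1, 2, 3]. Recent papers in this line model synergy between domains [7] or derive the form of the law from a model of the data [8]. These laws are validated experimentally, and we know of no worst-case guarantee for them.

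The second line seeks guarantees. Mansour et al. [4] select among models trained on a cover of the simplex. They bound the number of target examples needed, but the cover is exponential in $K$. Faw et al. [9] analyze a tree search whose rate depends on a near-optimality dimension, which can grow with $K$. Thudi et al. [10] obtain a convex formulation for Bayes-optimal models without covariate shift. We are not aware of an earlier bound on the number of runs that is logarithmic in $1/\varepsilon$ in the exponent of $K$, nor of a superpolynomial lower bound for least squares.

Our estimator draws on several existing techniques. Barnes and Dubrawski [11] measure a learner's loss at a ladder of deliberately increased contamination levels, and extrapolate it using the binomial structure of resampling and a polynomial basis. Step 2 of Algorithm 1 uses a ladder of this kind. The points $w_I$ form Scheffé's simplex-lattice designs [12], and the coefficients $c_j$ are those of the generalized jackknife [13]. The rate $\rho$ is the classical rate of Chebyshev iteration. Polynomial approximation of parametrized linear systems through holomorphic extension is surveyed in [14], and the logarithmic schedule in Theorem 4.3 is of the kind used in Barvinok's interpolation method [15].

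The lower bounds also adapt known devices. Theorem 3.2 uses a signed measure that annihilates low-degree polynomials, as in moment-matching arguments for functional estimation [16]. Theorem 3.3 uses a tridiagonal chain, as in lower bounds for first-order optimization [17]. In both cases the additional work is to spread the construction over many interchangeable sources without losing the factor $\sqrt\kappa$.

## 6 Conclusion

We determined the number of training runs needed to predict or optimize a data mixture for least squares, up to lower-order terms in the exponent. Covariate shift creates interactions among as many as $\gamma^{-1}\log(1/\varepsilon)$ sources. In the worst case every procedure must pay for all groups of that size, and a non-adaptive design on sparse mixtures pays essentially no more. Mixing laws that succeed with $O(K)$ runs must therefore rely on structure beyond convex training and bounded covariate shift.

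The hard instances are high-dimensional and the lower bounds require $\sigma>0$. We have not optimized the constants in the upper bound. The sharp constant when the sources are known, and the right dependence on $\mu$ for logistic regression, remain open.

## References

[1] J. Ye et al. Data mixing laws: Optimizing data mixtures by predicting language modeling performance. *ICLR*, 2025.

[2] Q. Liu et al. RegMix: Data mixture as regression for language model pre-training. *ICLR*, 2025.

[3] M. F. Chen et al. Olmix: A framework for data mixing throughout LM development. arXiv:2602.12237, 2026.

[4] Y. Mansour, M. Mohri, J. Ro, A. T. Suresh and K. Wu. A theory of multiple-source adaptation with limited target labeled data. *AISTATS*, 2021.

[5] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[6] T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

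[7] K. Hamidieh, L. Mackey and D. Alvarez-Melis. Domain-aware scaling laws uncover data synergy. arXiv:2607.11052, 2026.

[8] R. Dai and S. Zheng. Explaining data mixing scaling laws. arXiv:2606.08167, 2026.

[9] M. Faw, R. Sen, K. Shanmugam, C. Caramanis and S. Shakkottai. Mix and match: An optimistic tree-search approach for learning models from mixture distributions. *NeurIPS*, 2020.

[10] A. Thudi, E. Rovers, Y. Ruan, T. Thrush and C. J. Maddison. MixMin: Finding data mixtures via convex minimization. *ICML*, 2025.

[11] M. Barnes and A. Dubrawski. On the interaction effects between prediction and clustering. *AISTATS*, 2019.

[12] H. Scheffé. Experiments with mixtures. *Journal of the Royal Statistical Society B*, 1958.

[13] W. R. Schucany, H. L. Gray and D. B. Owen. On bias reduction in estimation. *Journal of the American Statistical Association*, 1971.

[14] A. Cohen and R. DeVore. Approximation of high-dimensional parametric PDEs. *Acta Numerica*, 2015.

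[15] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[16] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

[17] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

---

# Appendix for "On the Number of Training Runs Needed to Choose a Data Mixture"

## A Proofs

### A.1 Theorem 3.1

*Proof.* We have $\rho+1/\rho=2(\kappa+1)/(\kappa-1)$. Therefore $\lambda(\rho)=0$ and $(1-\rho)^2/\rho=4/(\kappa-1)$. Since $\lambda$ decreases on $(0,1)$, the function $\psi$ is a schedule.

**Expanding the model.** Fix $w$ and let
$$X=\frac{(\alpha+\beta)I-2H(w)}{\beta-\alpha}.$$
This symmetric matrix is affine in $w$ and has spectrum in $[-1,1]$. For $\zeta\in(0,1]$, put $z=\rho\zeta$ and $t=\psi(\zeta)$, so that $(1-t)/t=\lambda(z)$. Since $H_0=I$ and $b_0=0$,
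$$\theta\big((1-t)e_0+tw\big)=\big(H(w)+\lambda(z)I\big)^{-1}b(w)=\frac{4z}{\beta-\alpha}\,(I-2zX+z^2I)^{-1}b(w).$$

Let $U_k$ be the Chebyshev polynomials of the second kind. By their generating function, the right side equals $\sum_{k\ge1}\theta_k(w)\zeta^k$, where
$$\theta_k(w)=\frac{4\rho^k}{\beta-\alpha}\,U_{k-1}(X)\,b(w).$$
This expansion also holds at $\zeta=0$. Each $\theta_k$ is a polynomial in $w$ of degree at most $k$. Because $|U_{k-1}|\le k$ on $[-1,1]$,
$$\|\theta_k(w)\|\le\frac{4k\rho^k}{\kappa-1}=(1-\rho)^2k\rho^{k-1}=:p_k,\qquad\text{and}\qquad\sum_{k\ge1}p_k=1 .$$

**Expanding the loss.** Write $L(\theta)=c-2\langle v,\theta\rangle+\theta^\top\Sigma\theta$. Our assumptions and Cauchy–Schwarz give $c,\|v\|,\|\Sigma\|\le1$. Thus (1) holds with $G_0=c$ and
$$G_k=-2\langle v,\theta_k\rangle+\sum_{j=1}^{k-1}\theta_j^\top\Sigma\,\theta_{k-j},$$
and $\sum_k|G_k|\le4$.

**Bounding the tail.** Let $Z,Z'$ be independent with law $(p_k)$. Then
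$$\sum_{k>r}|G_k|\le2\,\mathbb P(Z>r)+\mathbb P(Z+Z'>r)\le3\,\mathbb P(Z+Z'-2\ge r-1).$$
For $1\le a<1/\rho$ we have $\mathbb E\,a^{Z-1}=\big((1-\rho)/(1-\rho a)\big)^2$. Take $u=u(\varepsilon)$ and $a=\rho^{1/u-1}$. Bernoulli's inequality gives $1-\rho\le u(1-\rho^{1/u})$, so $\mathbb E\,a^{Z-1}\le u^2$. By Markov's inequality and $\gamma(r-1)\ge u$,
$$\sum_{k>r}|G_k|\le3u^4e^{-\gamma(r-1)(1-1/u)}\le3e\,u^4e^{-u}\le\varepsilon/2 .\qquad∎$$

### A.2 Theorem 3.2

Both lower bounds rest on the following testing lemma. A *query* means a mixture in Theorem 3.2 and a point of the unit ball in Theorem 3.3. In the latter case a mixture $w$ is identified with the query $\theta(w)$.

**Lemma A.1.** *Consider instances indexed by a random $S$, such that everything disclosed to the procedure in advance is the same for all $S$. Suppose the loss at query $q$ is $(1-f_S(q))^2$, with $|f_S|\le1$, and that*

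1. *for each $S$, some mixture $w$ has $f_S(w)\ge2\varepsilon$;*
2. *for each query $q$, $\mathbb E_Sf_S(q)^2\le1/M$, where $M\ge24/\varepsilon^2$.*

*Then solving selection to accuracy $\varepsilon$ requires $N\ge\sigma^2M/9$ queries.*

*Proof.* Let $P_S$ be the law of the transcript and output on instance $S$. Let $P_0$ be their law when all answers are independent $N(1,\sigma^2)$ variables.

By condition 1, the optimal loss is at most $1-2\varepsilon$. Success therefore requires $(1-f_S(\hat w))^2\le1-\varepsilon$, which implies $f_S(\hat w)\ge\varepsilon/2$. Since $P_0$ does not depend on $S$, condition 2 gives
$$\mathbb E_S\,P_0\big(f_S(\hat w)\ge\varepsilon/2\big)\le\frac4{\varepsilon^2M}\le\frac16 .$$
The same event has probability at least $2/3$ under $P_S$. Hence $\mathbb E_S\mathrm{TV}(P_0,P_S)\ge1/2$.

On the other hand, $|(1-f_S)^2-1|\le3|f_S|$. The chain rule for relative entropy gives
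$$\mathbb E_S\mathrm{KL}(P_0\|P_S)\le\frac9{2\sigma^2}\sum_{t=1}^N\mathbb E_0\mathbb E_Sf_S(q_t)^2\le\frac{9N}{2\sigma^2M}.$$
Pinsker's and Jensen's inequalities now yield $1/4\le9N/(4\sigma^2M)$. ∎

Next we construct a signed measure whose low moments vanish. Let $\xi=1-1/\kappa$, and let $T$ be geometric with $\mathbb P(T=k)=(1-\xi)\xi^k$ for $k\ge0$.

**Lemma A.2.** *Let $s\ge(n\sqrt\kappa+3\kappa)^2$. There is a random pair $(g,p)\in[-1,1]\times[0,1]$, with $0<p<1$ almost surely, such that the numbers $a_k=\mathbb E[g\,p^k]$ satisfy:*

1. *$0\le a_k\le1$ for all $k$, and $a_k=0$ for $k<n$;*
2. *$\mathbb E\big[a_T\big(1-T^2/(2s)\big)\big]\ge\rho^n/30$.*

*Proof.* Let $h=\lfloor\sqrt\kappa\rfloor$. Draw $\varphi\in[-\pi,\pi]$ from the Fejér density $\frac1{2\pi}\sum_{|j|<h}(1-|j|/h)e^{ij\varphi}$, and set
$$g=\cos\big((n+h-1)\varphi\big),\qquad p=\cos^2(\varphi/2).$$
For an integer $\nu\ge0$, define
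$$A_{k,\nu}=\frac1{2\pi}\int_{-\pi}^\pi\cos(\nu\varphi)\cos^{2k}(\varphi/2)\,d\varphi=4^{-k}\binom{2k}{k+\nu}.$$
Then
$$a_k=\sum_{|j|<h}\Big(1-\frac{|j|}h\Big)A_{k,\nu_j},\qquad \nu_j=n+h-1+j\in[\,n,\;n+2\sqrt\kappa\,].$$
Together with $|g|\le1$, this proves the first claim.

For the second claim we use the standard generating function
$$\Phi_\nu(x):=\sum_kA_{k,\nu}x^k=\frac1{\sqrt{1-x}}\Big(\frac{1-\sqrt{1-x}}{1+\sqrt{1-x}}\Big)^\nu .$$
It gives $\mathbb E A_{T,\nu}=(1-\xi)\Phi_\nu(\xi)=\rho^\nu/\sqrt\kappa$. Put
$$\eta(x)=\frac{x\,\Phi_\nu'(x)}{\Phi_\nu(x)}=\frac\nu{\sqrt{1-x}}+\frac x{2(1-x)} .$$
Applying $(x\,\frac d{dx})^2$ to $\Phi_\nu$ shows that, for $\nu\le n+2\sqrt\kappa$,
$$\frac{\mathbb E[T^2A_{T,\nu}]}{\mathbb EA_{T,\nu}}=\eta(\xi)^2+\xi\eta'(\xi)\le\Big(\nu\sqrt\kappa+\frac\kappa2\Big)^2+\frac{\nu\kappa^{3/2}+\kappa^2}2\le(\nu\sqrt\kappa+\kappa)^2\le s .$$
The Fejér weights are symmetric in $j$ and sum to $h$. Hence
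$$\mathbb E\Big[a_T\Big(1-\frac{T^2}{2s}\Big)\Big]\ge\frac1{2\sqrt\kappa}\sum_{|j|<h}\Big(1-\frac{|j|}h\Big)\rho^{\nu_j}\ge\frac h{2\sqrt\kappa}\,\rho^{\,n+h-1}.$$
Finally, $h\ge\sqrt\kappa/2$ and
$$\rho^{h-1}\ge\Big(1+\frac2{\sqrt\kappa-1}\Big)^{-(\sqrt\kappa-1)}\ge e^{-2}.$$
Since $4e^2<30$, the claim follows. ∎

We now prove Theorem 3.2.

*Proof.* **The instances.** Draw $(g,p)$ from Lemma A.2. Given this pair, let $Y\in\{0,1\}^s$ have independent Bernoulli$(p)$ entries. Index the coordinates of $\mathbb R^d$ by $\omega\in\{0,1\}^s$, and define
$$\pi_\omega=\mathbb P(Y=\omega)>0,\qquad v_\omega=\frac{\mathbb E\big[g\,\mathbf 1\{Y=\omega\}\big]}{\sqrt{\pi_\omega}} .$$
Then $\|v\|\le1$. The target is the point mass at $(x,y)=(v,1)$.

The hypothesis on $M$ implies $K\ge s$. Let $S=\{i_1<\dots<i_s\}$ be a uniformly random $s$-subset of $\{1,\dots,K\}$. For $l=1,\dots,s$, set
$$H_{i_l}=\mathrm{diag}_\omega\big(\beta-(\beta-\alpha)\omega_l\big),\qquad b_{i_l}=\alpha\big(\sqrt{\pi_\omega}\big)_\omega .$$
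Every other source is a copy of the reference. This is a valid instance, and $F(w)=(1-f_S(w))^2$ with $f_S(w)=\langle v,\theta(w)\rangle$.

**A sampling formula.** Put $Y'_{i_l}=Y_l$, and for $i\notin S$ put $Y_i'=y_0:=(\beta-1)/(\beta-\alpha)\in[0,1]$. The diagonal entry of $H(w)$ at coordinate $Y$ is then $\beta\big(1-\xi\sum_iw_iY_i'\big)$. Write $w(S)=\sum_{i\in S}w_i$, and let $I_1,I_2,\dots$ be i.i.d. draws from $w$. Take these draws, $T$ and $(g,p,Y)$ to be mutually independent. Expanding the geometric series gives
$$f_S(w)=w(S)\,\mathbb E\Big[g\,\frac{1-\xi}{1-\xi\sum_iw_iY_i'}\Big]=w(S)\,\mathbb E\Big[g\prod_{t=1}^TY'_{I_t}\Big].$$
Let $J$ be the number of distinct members of $S$ among $I_1,\dots,I_T$, and let $T_0$ be the number of these draws that fall outside $S$. Conditioning on the draws, and with $0^0=1$,
$$f_S(w)=w(S)\,\mathbb E\big[y_0^{T_0}a_J\big]. \tag{2}$$

**Condition 1.** Let $w$ be uniform on $S$. Given $T$, the draws are all distinct with probability at least $1-T^2/(2s)$, and in that case $J=T$. Since every $a_k$ is nonnegative, (2) and Lemma A.2 give $f_S(w)\ge\rho^n/30\ge2\varepsilon$.

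**Condition 2.** For any $w$, (2) and Lemma A.2 give $0\le f_S(w)\le\mathbb P(J\ge n\mid S)$. The draws contain at most $\binom Tn$ sets of $n$ distinct sources, and each such set lies in $S$ with probability at most $(s/K)^n$. Since $\mathbb E\binom Tn=(\xi/(1-\xi))^n=(\kappa-1)^n$,
$$\mathbb E_Sf_S(w)^2\le\mathbb E_Sf_S(w)\le\Big(\frac{(\kappa-1)s}K\Big)^n\le\frac1M .$$

Lemma A.1 completes the proof. ∎

### A.3 Theorem 3.3

*Proof.* **The instances.** Take an orthonormal basis $(\chi_A)$ indexed by the subsets $A\subseteq\{1,\dots,K\}$ of size at most $n$. For $i\ge1$, let $P_i$ be the orthogonal projection onto the span of the vectors
$$\sqrt{\frac{|A|+1}{n+1}}\;\chi_A-\sqrt{\frac{n-|A|}{n+1}}\;\chi_{A\cup\{i\}},\qquad i\notin A,\quad|A|<n .$$
For fixed $i$, these are unit vectors with disjoint supports. Set
$$H_i=\alpha I+(\beta-\alpha)P_i,\qquad b_i=\alpha\chi_\varnothing .$$

Let $S$ be a uniformly random $n$-subset of $\{1,\dots,K\}$, and let the target be the point mass at $(\chi_S,1)$. The sources do not depend on $S$, and $L(\theta)=(1-f_S(\theta))^2$ with $f_S(\theta)=\langle\chi_S,\theta\rangle$.

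**Condition 2.** On the unit ball, $\sum_Sf_S(\theta)^2\le1$. So condition 2 of Lemma A.1 holds with $M=\binom Kn$.

**Condition 1.** Let $w$ be uniform on $S$, and define the orthonormal vectors
$$\phi_j=\binom nj^{-1/2}\sum_{A\subseteq S,\,|A|=j}\chi_A,\qquad j=0,\dots,n .$$
The operator $\sum_{i\in S}P_i$ preserves $\mathrm{span}\{\chi_A:A\subseteq S\}$ and commutes with permutations of $S$. It therefore preserves the span of the $\phi_j$.

There are $\binom nj(n-j)=\binom n{j+1}(j+1)$ pairs $(A,i)$ with $A\subseteq S$, $|A|=j$ and $i\in S\setminus A$. Hence, for $x=\sum_jx_j\phi_j$,
$$\sum_{i\in S}x^\top P_ix=\frac1{n+1}\sum_{j=0}^{n-1}(j+1)(n-j)(x_j-x_{j+1})^2 .$$
On this span, $H(w)$ therefore acts as $\alpha(I+cD)$, where $c=\frac{\kappa-1}{n(n+1)}$ and
$$(Dx)_j=(j+1)(n-j)(x_j-x_{j+1})+j(n-j+1)(x_j-x_{j-1}).$$
For $0\le k\le n$, the matrix $D$ maps the sequence $j^k$ to $k(k+1)j^k$ plus a polynomial in $j$ of lower degree. Its eigenvalues are thus $k(k+1)$ for $k=0,\dots,n$.

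Since $b(w)=\alpha\phi_0$ and $\chi_S=\phi_n$, the value $f_S(w)$ is the corner entry of $(I+cD)^{-1}$. Cramer's rule for a tridiagonal matrix gives
$$f_S(w)=\frac{\prod_{j=0}^{n-1}c\,(j+1)(n-j)}{\prod_{k=1}^n\big(1+ck(k+1)\big)}=\frac1{n+1}\prod_{k=1}^n\Big(1+\frac1{ck(k+1)}\Big)^{-1}.$$
Now apply $\prod_{k\ge1}(1+a^2/k^2)=\sinh(\pi a)/(\pi a)\le e^{\pi a}$ with $a=c^{-1/2}\le(n+1)/\sqrt{\kappa-1}$. This gives $f_S(w)\ge2\varepsilon$, and Lemma A.1 completes the proof. ∎

### A.4 Theorem 4.1

We need one lemma for each of Steps 2 and 3 of the algorithm.

**Lemma A.3.** *Let $G(\zeta)=\sum_kG_k\zeta^k$ with $\sum_k|G_k|\le B$, and let $m\ge r\ge1$. Suppose $\hat P=\sum_{k\le m}\hat P_k\zeta^k$ is within $\tau$ of $G$ at each node $\zeta_l=l/(5m)$. Then*
$$\Big|\sum_{k\le r}(\hat P_k-G_k)\Big|\le B\,5^r2^{-m}+(12e)^m\tau .$$

*Proof.* Let $P$ be the polynomial of degree at most $m$ that interpolates $G$ exactly at the nodes, and let $\Omega(\zeta)=\prod_{l=0}^m(\zeta-\zeta_l)$. The function $G$ is holomorphic in the unit disc, and is continuous and bounded by $B$ on its closure. Hermite's formula gives
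$$G(\zeta)-P(\zeta)=\frac1{2\pi i}\oint_{|z|=1}\frac{\Omega(\zeta)\,G(z)}{\Omega(z)\,(z-\zeta)}\,dz .$$
For $|\zeta|=1/5$ and $|z|=1$, we have $|\Omega(\zeta)/\Omega(z)|\le2^{-m-1}$ and $|z-\zeta|\ge4/5$. Cauchy's estimate then gives $|G_k-P_k|\le\frac54B\,2^{-m-1}5^k$. The sum of these bounds over $k\le r$ is at most $B\,5^r2^{-m}$.

The absolute coefficients of the $l$-th Lagrange basis polynomial sum to at most
$$\prod_{j\ne l}\frac{1+\zeta_j}{|\zeta_l-\zeta_j|}\le\frac{(6m)^m}{l!\,(m-l)!}.$$
Summing over $l$ gives $(12m)^m/m!\le(12e)^m$. Hence $\sum_k|\hat P_k-P_k|\le(12e)^m\tau$. ∎

**Lemma A.4.** *Let $Q$ be a polynomial of degree at most $r$, where $r\ge1$. For $w\in\Delta$, let $\hat w_j$ be the empirical distribution of $j$ independent draws from $w$. Then*
$$Q(w)=\sum_{j=1}^rc_j\,\mathbb E\,Q(\hat w_j),\qquad \sum_{j=1}^r|c_j|\le(2e)^r .$$

*Proof.* A monomial of degree $k\ge1$ in $\hat w_j$ is a product of $k$ sample averages. Expand the product, and group its terms according to which factors use the same draw. A pattern with $a$ distinct draws contributes $j(j-1)\cdots(j-a+1)/j^k$ times a quantity that does not depend on $j$. This ratio is a polynomial in $1/j$ of degree at most $k-1$. Its constant term is $1$ if $a=k$ and $0$ otherwise, and for $a=k$ the accompanying quantity is the monomial evaluated at $w$.

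It follows that $\mathbb E\,Q(\hat w_j)$ is a polynomial in $1/j$ of degree at most $r-1$, with constant term $Q(w)$. Lagrange interpolation from the nodes $1,1/2,\dots,1/r$ to the point $0$ has weights $\prod_{i\ne j}j/(j-i)=c_j$. Finally, $\sum_j|c_j|\le r^r2^r/r!\le(2e)^r$. ∎

We now prove Theorem 4.1.

*Proof.* Choose
$$m=\Big\lceil\log_2\frac{4B(10e)^r}\varepsilon\Big\rceil\ge r,\qquad \tau=\frac\varepsilon{4(2e)^r(12e)^m}.$$
The algorithm forms at most $n_{\rm avg}=(m+1)\binom{K+r+1}r$ averages. Take
$$n_{\rm rep}=\big\lceil2\sigma^2\tau^{-2}\log(2n_{\rm avg}/\delta)\big\rceil .$$
By the Gaussian tail bound, with probability at least $1-\delta$ every average is within $\tau$ of its mean.

Let $Q=\sum_{k\le r}G_k$. On this event, (1) and Lemma A.3 give, for every $I$,
$$|\hat Q_I-Q(w_I)|\le\frac\varepsilon{2(2e)^r}.$$
The inner sum in Step 3 is the expectation of $\hat Q_I$ when $I$ consists of $j$ independent draws from $w$. So Lemma A.4 gives $|\hat F(w)-Q(w)|\le\varepsilon/2$ for all $w\in\Delta$ simultaneously. Setting $\zeta=1$ in (1) gives $|F(w)-Q(w)|\le\varepsilon/2$, which proves the accuracy claim.

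The number of runs is at most $n_{\rm avg}n_{\rm rep}$. Each of $r$, $m+1$ and $1/\tau$ is at most a fixed power of $2^rB/\varepsilon$, and $\log n_{\rm avg}\le\log(m+1)+r\log(K+2)$. This gives the stated count. ∎

### A.5 Theorem 4.3

*Proof.* The function $\ell$ is holomorphic for $|\mathrm{Im}\,a|<\pi$. On $|\mathrm{Im}\,a|\le1$, its first three derivatives are bounded by an absolute constant $C_0\ge1$. Put $\tau=\mu/(4C_0)$ and $\delta_0=\mu^2/(8C_0^2)$.

**Complex weights.** Fix $w^\circ\in\Delta$ and let $\theta^\circ=\theta(w^\circ)$. Define
$$\Gamma(\theta,w)=\mu\theta+\sum_iw_i\,\mathbb E_i\big[\ell'(y\,x^\top\theta)\,yx\big].$$
Then $\Gamma(\theta^\circ,w^\circ)=0$, so $\|\theta^\circ\|\le1/\mu$. Also $J:=\partial_\theta\Gamma(\theta^\circ,w^\circ)\succeq\mu I$.

For complex $\theta$ and $w$ with $\|\theta-\theta^\circ\|\le\tau$ and $\|w-w^\circ\|_1<\delta_0$,
$$\|\partial_\theta\Gamma(\theta,w)-J\|\le C_0(\tau+\delta_0)\le\mu/2,\qquad \|\Gamma(\theta^\circ,w)\|\le C_0\delta_0=\mu\tau/2 .$$
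Thus $\theta\mapsto\theta-J^{-1}\Gamma(\theta,w)$ is a $\frac12$-contraction of this complex ball into itself. Its fixed point is a uniform limit of holomorphic functions of $w$, and so is holomorphic. For $w\in\Delta$ the iterates started at $\theta^\circ$ are real, so the fixed point equals $\theta(w)$. Hence $F$ extends holomorphically to $\{\|w-w^\circ\|_1<\delta_0\}$, where
$$|F|\le\log2+1/\mu+C_0\tau\le B_0:=1+1/\mu .$$

**Along a segment.** Fix $w\in\Delta$. Since $\|w-e_0\|_1\le2$, the function $t\mapsto F(e_0+t(w-e_0))$ extends to every disc of radius $\delta_0/2$ centered on $[0,1]$. Any two overlapping discs share a subinterval of $[0,1]$, so their extensions agree. The function is therefore holomorphic and bounded by $B_0$ on the $\delta_0/2$-neighborhood of $[0,1]$. Because $F$ is holomorphic near $e_0$, the $j$-th Taylor coefficient at $t=0$ is a polynomial in $w$ of degree at most $j$.

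**The schedule.** Let
$$a=\frac{\delta_0}4,\qquad \psi(\zeta)=-a\log\big(1-(1-e^{-1/a})\zeta\big),\qquad R=\frac{1-e^{-1/a}/2}{1-e^{-1/a}}>1 .$$
On $[0,1]$, $\psi$ increases from $0$ to $1$. For $|\zeta|\le R$, the argument of the logarithm has positive real part and modulus in $[e^{-1/a}/2,\,2]$. Hence
$$-a\log2\le\mathrm{Re}\,\psi(\zeta)\le1+a\log2,\qquad |\mathrm{Im}\,\psi(\zeta)|\le a\pi/2 .$$
So $\psi(\zeta)$ is at distance less than $2a=\delta_0/2$ from $[0,1]$.

The left side of (1) is therefore holomorphic and bounded by $B_0$ on $|\zeta|\le R$, and Cauchy's estimate gives $|G_k(w)|\le B_0R^{-k}$. Since $\psi(0)=0$, each $G_k$ is a fixed linear combination of the Taylor coefficients in $t$ of order at most $k$. It is thus a polynomial in $w$ of degree at most $k$.

Summing the geometric series gives
$$\sum_k|G_k|\le B_\mu:=\frac{B_0R}{R-1},\qquad \sum_{k>r}|G_k|\le B_\mu R^{-r}.$$
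The tail is at most $\varepsilon/2$ once $r\ge\log(2B_\mu/\varepsilon)/\log R$, which proves the expansion. The bound on the number of runs follows from Theorem 4.1. ∎
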